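\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\bar\beta}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}\ }

\begin{document}

\title{Ridge interpolators under heavy correlations -- a short proof by resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic \cite{Sto24} determined the limiting prediction risk, optimal value, residual and norm of the ridge estimator for a Gaussian design with correlated rows, correlated columns and correlated noise. We give a short and elementary proof. By resampling the design in one direction at a time, we build a series of independent Gaussian vectors whose sum almost solves the normal equations. Every limit is then a second moment of an explicit Gaussian vector. The argument uses only rotational invariance and moment bounds for sums of independent variables. With a crude bound on a smallest singular value, it also covers the minimum norm interpolator (GLS) and least squares (LS).

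\medskip\noindent{\bf Index Terms: Ridge regression; Interpolators; Correlated samples; Gaussian coupling}.

\section{Introduction}

The prediction risk of a linear estimator need not be monotone in the number of features. This \emph{double descent} \cite{BHMM19} is described exactly by asymptotic formulas, first obtained for independent samples \cite{Dic16,DW18,HMRT22}. Stojnic \cite{Sto24} extended them to correlated samples and correlated noise. His most general result, \cite[Theorem 6]{Sto24}, is the theorem proved here.

Two methods are commonly used for such formulas. The spectral method approximates a resolvent, and then a product of two resolvents. The comparison method, used in \cite{Sto24}, replaces the regression by an auxiliary min-max problem, solves it, and transfers the answer back. Both start from the unknown estimator and work out how it must behave.

We go in the opposite direction. The estimator solves a well conditioned linear system, so it is enough to exhibit \emph{one} approximate solution whose distribution is known. We construct such a solution, and it is exactly Gaussian.

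\section{Mathematical model and definitions}

The data are $X\in\R^{m\times n}$ and $y=X\bb+e$, where $\bb$ is a deterministic unit vector and $e$ is noise.

\subsection{Dimensions}

We let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$. Norms are Euclidean or operator norms, and ``bounded'' means bounded in norm uniformly in $n$. For a square matrix of either size, $\av{M}=\operatorname{tr}(M)/m$.

For a random scalar or vector, $x=O(\delta)$ means that for each $p\ge1$ we have $(\E\|x\|^p)^{1/p}\le C_p\delta$ for all large $n$. When a step index $k$ is present, the bound is uniform in $k$. By H\"older's inequality, $O(\delta)O(\delta')=O(\delta\delta')$.

\subsection{Statistics}

Let $Z\in\R^{m\times n}$ have iid standard normal entries, and let
\[
X=BZA,\qquad e\sim\mathcal N(0,\sigma^2\overline A\,\overline A^T)\ \text{ independent of } Z .
\]
The square matrices $A,B,\overline A$ are deterministic ($B$ is $\overline{\overline A}$ in \cite{Sto24}). The prediction risk of $\hat\beta$ is $R=\|A(\hat\beta-\bb)\|^2$.

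Let $s_i$ be the singular values of $A$, and $b_i$ the coordinates of $\bb$ along its right singular vectors. Let $t_j$ be the singular values of $B$, and $\omega_j$ the variances of $e$ along its left singular vectors.

In \cite{Sto24} the singular values do not scale with $n$ and all relevant limits are assumed to exist. We make this precise as follows: $A,B,\overline A$ are bounded, and the empirical laws of the $s_i$ and of the $t_j$ converge to the laws of random variables $\mathsf s$ and $\mathsf t$, neither identically zero. For the ridge estimator the matrices may be singular.

Call a vector in $\R^m$ or $\R^n$ \emph{standard} if its entries are iid $\mathcal N(0,1/m)$. We use three routine estimates. Let $x$ be Gaussian with covariance $\preceq\delta^2I/m$, let $g$ be standard, and let $M$ be deterministic and symmetric. Then
\begin{align}
\|x\|&=(\E\|x\|^2)^{1/2}+O(\delta/\sqrt m),\label{G1}\\
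q^Tx&=O(\delta/\sqrt m)\quad\text{if $\E x=0$ and $q=O(1)$ is independent of $x$},\label{G2}\\
g^TMg&=\av{M}+O(\|M\|/\sqrt m).\label{G3}
\end{align}
For \eqref{G2}, condition on $q$. For the others, diagonalize and use the Marcinkiewicz--Zygmund bound $\|\sum\chi_i\|_{L^p}\le C_p(\sum\|\chi_i\|_{L^p}^2)^{1/2}$, valid for independent centered $\chi_i$ and $p\ge2$. It gives \eqref{G3} directly. With $\rho^2=\E\|x\|^2$, it also gives $\|x\|^2-\rho^2=O(\rho\delta/\sqrt m)$, and division by $\|x\|+\rho$ gives \eqref{G1}.

\subsection{Estimators}

We label each estimator by a pair $(\lambda,\mu)$ and write $\xi$ for its optimal value.

\step{1}{Ridge estimator, $\lambda>0$ and $\mu=1$} $\hat\beta$ minimizes $\lambda\|\beta\|^2+\frac1m\|y-X\beta\|^2$.

\step{2}{GLS interpolator, $\lambda=1$ and $\mu=0$} $\hat\beta$ minimizes $\|\beta\|^2$ subject to $X\beta=y$. Here we also assume that $B^{-1}$ is bounded and that $\PP(\mathsf s>0)>\alpha$, the rank condition of \cite{Sto24}.

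\step{3}{LS estimator, $\lambda=0$ and $\mu=1$} $\hat\beta$ minimizes $\frac1m\|y-X\beta\|^2$. Here we also assume that $\alpha>1$ and that $A^{-1},B^{-1}$ are bounded.

\subsection{Relevant literature and our contributions}

The formulas below are those of \cite{Sto24}. Their proof there rests on Gordon's comparison theorem \cite{Gor88} and its reversal for convex problems \cite{Sto13} (see also \cite{TOH15}), followed by a scalar min-max problem in five variables. For independent rows, Han and Xu \cite{HX23} used the comparison method to describe the whole distribution of the estimator by a Gaussian sequence model.

On the spectral side, resolvents of doubly correlated Gaussian matrices can be handled by integration by parts and the Poincar\'e inequality \cite{HKLNP08}. One must then show that an approximate solution of a self-consistent equation is near the exact one, and the risk further requires derivatives or products of resolvents. Atanasov, Zavatone-Veth and Pehlevan \cite{AZP24} derive the risk for the present model using free probability and diagrams. Moniri and Hassani \cite{MH24} treat the estimation error using operator-valued free probability. Recent resolvent analyses of related models include \cite{LT26,SD26}. Some of these works allow non-Gaussian designs, which we do not.

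Our proof is closest to the Gaussian conditioning method of Bolthausen \cite{Bol14}, on which approximate message passing (AMP) is based. Equations \eqref{tap} below are linear AMP fixed point equations, and passing from an approximate stationary point to the minimizer is the strategy of Bayati and Montanari \cite{BM12}. Revealing a Gaussian matrix alternately from the right and the left is the pattern of bidiagonalization \cite{Sil85}; see also \cite{Lu21}. Li and Wei \cite{LW24} write AMP iterates as sums of independent Gaussian vectors plus a remainder. Reeves \cite{Ree25} couples a finite number of iterates with a Gaussian process and, as we do, lets that process choose the directions to be revealed.

Our contribution is a form of this method with almost no bookkeeping. We work with the terms of a series instead of iterates, and we resample each revealed direction instead of projecting it out. The matrix then has the same law at every step, and a single estimate, \eqref{onestep}, can be summed over infinitely many steps. No state evolution theorem, orthogonalization or convergence analysis of an algorithm is needed. Nor do we need a comparison theorem, a stability argument for the self-consistent equation, or a derivative or limit in $\lambda$.

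\section{Precise analysis of all three estimators}

\subsection{Handling the estimators via resampling}

\begin{center}
\fbox{\begin{tabular}{ll}
1) \emph{Writing one linear system} & 2) \emph{Building a Gaussian series}\\
3) \emph{Substituting it into the system} & 4) \emph{Reading off the limits}
\end{tabular}}
\end{center}

\step{1}{Writing one linear system} Put $W=Z/\sqrt m$, $Y=BWA$ and $\eps=e/\sqrt m$. In all three cases the optimality conditions are
\begin{equation}\label{kkt}
\lambda\hat\beta=Y^T\hat r,\qquad \mu\hat r=\eps-Y(\hat\beta-\bb).
\end{equation}
If $\mu=1$, then $\hat r=(y-X\hat\beta)/\sqrt m$. In every case $-2\hat r/\sqrt m$ is the Lagrange multiplier used in \cite{Sto24}, whose rescaled norm is $\nu_1=2\sqrt{n/m}\,\|B^T\hat r\|$. Pairing the two equations with $\hat\beta-\bb$ and $\hat r$ and adding gives
\begin{equation}\label{value}
\xi=\lambda\|\hat\beta\|^2+\mu\|\hat r\|^2=\lambda\bb^T\hat\beta+\eps^T\hat r .
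\end{equation}

\begin{lemma}[Conditioning of the system]\label{lem}
The matrix $L=\begin{pmatrix}\lambda I&-Y^T\\ Y&\mu I\end{pmatrix}$ of the system \eqref{kkt} satisfies $\|L^{-1}\|=O(1)$.
\end{lemma}

\begin{proof}
For the ridge estimator, $x^TLx\ge\min(\lambda,1)\|x\|^2$ for all $x$, and we are done.

For GLS and LS, the SVD of $Y$ splits $L$ into an identity block and $2\times2$ blocks, one for each of the $\min(m,n)$ singular values $\varsigma$. Their inverses have norm at most $\varsigma^{-1}+\varsigma^{-2}$. So we need $1/\varsigma_{\min}(Y)=O(1)$. A $k\times l$ matrix $G$ of iid standard normals, $2\le k\le l$, satisfies
\[
\PP(\varsigma_{\min}(G)\le x)\le\Big(\frac{\mathrm e\sqrt l\,x}{l-k+1}\Big)^{l-k+1}\qquad(x>0);
\]
see \cite{CD05} and \cite[Proposition A.3]{HMT11}. Hence $\sqrt m/\varsigma_{\min}(G)=O(1)$ when $l$ and $l-k$ are both of order $m$. For LS take $G=Z^T$. For GLS there is $\delta>0$ such that, for large $n$, at least $m+\delta n$ of the $s_i$ exceed $\delta$. Let $U$ consist of the corresponding left singular vectors of $A$, take $G=ZU$, and use $ZAA^TZ^T\succeq\delta^2GG^T$.
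\end{proof}

\step{2}{Building a Gaussian series} The next theorem is the core of the proof. It produces two Gaussian vectors on which the actions of $W$ and $W^T$ are known.

\begin{theorem}[Gaussian decomposition]\label{thm1}
Let $M\in\R^{n\times n}$, $N,K\in\R^{m\times m}$ and $a_0\in\R^n$ be deterministic and bounded, with $M,N$ symmetric, and let $a_1=K\eps$. Suppose that $\theta=\av{M^2}\av{N^2}$ satisfies $\limsup\theta<1$. For large $n$ define $c,\nu\ge0$ by
\begin{equation}\label{cnu}
c^2=\|a_0\|^2+\av{M^2}\nu^2,\qquad \nu^2=\E\|a_1\|^2+\av{N^2}c^2 .
\end{equation}
On an enlarged probability space there are standard vectors $g\in\R^m$ and $h\in\R^n$, with $g,h,\eps$ independent, such that $u=a_0+\nu Mh$ and $v=a_1-cNg$ satisfy
\begin{equation}\label{tap}
Wu=cg+\av{M}v+O(m^{-1/2}),\qquad W^Tv=\nu h-\av{N}u+O(m^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
View $\R^n$ and $\R^m$ as orthogonal subspaces of $\R^{n+m}$. Let $(\mathcal V_k,M_k)$ be $(\R^n,M)$ for even $k$ and $(\R^m,-N)$ for odd $k$. Put $a_k=0$ for $k\ge2$, and define $\rho_k\geq 0$ by
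\[
\rho_0=\|a_0\|,\qquad \rho_{k+1}^2=\E\|a_{k+1}\|^2+\av{M_{k+1}^2}\rho_k^2 .
\]
Since $\rho_{k+2}^2=\theta\rho_k^2$ for $k\ge1$, we have $\rho_k\le C\eta^k$ with constants $C$ and $0<\eta<1$. The sums of $\rho_k^2$ over even and over odd $k$ solve the nonsingular system \eqref{cnu}, so they equal $c^2$ and $\nu^2$.

\emph{Construction.} Start from $H_0=\begin{pmatrix}0&W^T\\ W&0\end{pmatrix}$ and $x_0=a_0$. Given $H_k$ and $x_k\in\mathcal V_k$, let $q_k=x_k/\|x_k\|$, or a fixed unit vector of $\mathcal V_k$ if $x_k=0$. Draw a fresh standard vector $g'_{k+1}\in\mathcal V_{k+1}$ and set
\begin{equation}\label{rec}
\begin{gathered}
g_{k+1}=H_kq_k,\qquad x_{k+1}=a_{k+1}+\rho_kM_{k+1}g_{k+1},\\
H_{k+1}=H_k+(g'_{k+1}-g_{k+1})q_k^T+q_k(g'_{k+1}-g_{k+1})^T .
\end{gathered}
\end{equation}
We claim that $H_k$ has the law of $H_0$ and is independent of $(\eps,g_1,\dots,g_k)$. This holds for $k=0$. Assume it for $k$ and condition on these vectors, which fixes $q_k$. By rotational invariance we may take $q_k$ to be a coordinate vector. Then \eqref{rec} removes one column or row $g_{k+1}$ from a matrix of iid entries and puts a fresh copy in its place. So, conditionally, $g_{k+1}$ is standard, $H_{k+1}$ has the law of $H_0$, and the two are independent. This proves the claim. It also shows that $\eps,g_1,g_2,\dots$ are independent and that each $g_k$ is standard.

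\emph{One step.} Define the tail sums and their discrepancy
\[
w_k=\sum_{j\ge k}x_j,\qquad z_k=\sum_{j\ge k}\big(\rho_jg_{j+1}+\av{M_{j+1}}x_j\big),\qquad D_k=H_kw_k-z_k .
\]
The series converge geometrically in every $L^p$. Let $\Pi_k=I-q_kq_k^T$. Since $H_{k+1}q_k=g'_{k+1}$, we can rewrite \eqref{rec} as
\[
H_k=\Pi_kH_{k+1}+(g_{k+1}-g'_{k+1})q_k^T+q_kg_{k+1}^T .
\]
Apply this to $w_{k+1}$, add $H_kx_k=\|x_k\|g_{k+1}$, and subtract $z_k$. The result is the identity
\begin{equation}\label{identity}
\begin{split}
D_k-\Pi_kD_{k+1}={}&\big(\|x_k\|-\rho_k\big)g_{k+1}+\big(q_k^Tw_{k+1}\big)(g_{k+1}-g'_{k+1})\\
&-\big(q_k^Tz_{k+1}\big)q_k+\big(g_{k+1}^Tw_{k+1}-\av{M_{k+1}}\|x_k\|\big)q_k .
\end{split}
\end{equation}
Each of the four scalar coefficients is $O(\eta^k/\sqrt m)$. To see this, note that $x_k$, $w_{k+1}$, $z_{k+1}$ and $a_{k+1}+w_{k+2}$ are Gaussian with covariance $\preceq C\eta^{2k}I/m$, and that the last three are centered.
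\begin{itemize}
\item For the first coefficient, use \eqref{G1} and $\E\|x_k\|^2=\rho_k^2$.
\item For the second and third, use \eqref{G2}. The vector $q_0$ is deterministic. For $k\ge1$, the vectors $w_{k+1},z_{k+1}$ depend only on $g_{k+1},g_{k+2},\dots$, so they are independent of $q_k$.
\item For the fourth, write $g_{k+1}^Tw_{k+1}=\rho_k\,g_{k+1}^TM_{k+1}g_{k+1}+g_{k+1}^T(a_{k+1}+w_{k+2})$. The two vectors in the last product are independent. By \eqref{G3} and \eqref{G2}, the sum is $\rho_k\av{M_{k+1}}+O(\eta^k/\sqrt m)$, and the first bound lets us replace $\rho_k$ by $\|x_k\|$.
\end{itemize}
As $\Pi_k$ is an orthogonal projection, \eqref{identity} gives
\begin{equation}\label{onestep}
\|D_k\|\le\|D_{k+1}\|+O(\eta^k/\sqrt m).
\end{equation}

\emph{Summation.} For fixed $n$, $D_k\to0$ in every $L^p$, because $w_k,z_k\to0$ and the law of $H_k$ does not depend on $k$. Summing \eqref{onestep} therefore gives $H_0w_0=z_0+O(m^{-1/2})$. Finally set
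\[
g=\frac1c\sum_{k\text{ even}}\rho_kg_{k+1},\qquad h=\frac1\nu\sum_{k\text{ odd}}\rho_kg_{k+1},
\]
with $g=g_1$ if $c=0$ and $h=g_2$ if $\nu=0$. These vectors are standard, and $g,h,\eps$ are independent. Moreover $w_0=(u,v)$ and $z_0=(\nu h-\av{N}u,\ cg+\av{M}v)$, which proves \eqref{tap}.
\end{proof}

\step{3}{Substituting it into the system} Let $\gamma,\gamma_1>0$ solve
\begin{equation}\label{fp}
\gamma_1=\frac1\alpha\,\E\frac{\mathsf s^2}{\lambda+\gamma\mathsf s^2},\qquad \gamma=\E\frac{\mathsf t^2}{\mu+\gamma_1\mathsf t^2}.
\end{equation}
There is exactly one such pair. Indeed, the first equation makes $\phi(\gamma)=\gamma\gamma_1$ a nondecreasing function of $\gamma$, strictly increasing if $\lambda>0$. The second then reads $\E[\mathsf t^2/(\mu\gamma+\phi(\gamma)\mathsf t^2)]=1$. Its left side is continuous and strictly decreasing. It runs from $\infty$ to $0$ for ridge, from $\infty$ to $\alpha/\PP(\mathsf s>0)<1$ for GLS, and from $\alpha>1$ to $0$ for LS.

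The matrices $P=(\lambda I+\gamma A^TA)^{-1}$ and $Q=(\mu I+\gamma_1BB^T)^{-1}$ are bounded. We apply Theorem \ref{thm1} with
\[
M=APA^T,\qquad N=B^TQB,\qquad a_0=-\lambda AP\bb,\qquad a_1=B^TQ\eps .
\]
By \eqref{fp},
\[
\delta_n:=m^{-1/2}+|\av{M}-\gamma_1|+|\av{N}-\gamma|\longrightarrow0 .
\]
Since $M,N\succeq0$, it follows that $\theta\le\|M\|\av{M}\|N\|\av{N}=\|\gamma M\|\,\|\gamma_1N\|+o(1)$. Both norms on the right are at most $1$. The first stays away from $1$ if $\lambda>0$, and the second does if $\mu>0$. Thus $\limsup\theta<1$, as required.

With $g,h$ from Theorem \ref{thm1}, define the Gaussian vectors
\begin{equation}\label{star}
\beta_*=\bb+P(\nu A^Th-\lambda\bb),\qquad r_*=Q(\eps-cBg).
\end{equation}
Then $A(\beta_*-\bb)=u$ and $B^Tr_*=v$. Multiplying by $P^{-1}$ and $Q^{-1}$ turns \eqref{star} into
\begin{equation}\label{star2}
\lambda\beta_*=A^T(\nu h-\gamma u),\qquad \mu r_*=\eps-B(cg+\gamma_1v).
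\end{equation}
By \eqref{tap}, the two expressions in parentheses are $W^Tv+O(\delta_n)$ and $Wu+O(\delta_n)$. Hence $(\beta_*,r_*)$ solves \eqref{kkt} up to $O(\delta_n)$, and Lemma \ref{lem} gives
\begin{equation}\label{couple}
\hat\beta=\beta_*+O(\delta_n),\qquad \hat r=r_*+O(\delta_n).
\end{equation}

\step{4}{Reading off the limits} Only second moments of the vectors \eqref{star} remain to be computed.

\begin{theorem}[Characterization of the ridge, GLS and LS estimators]\label{thm2}
Under the assumptions of Section 2, let $(\gamma,\gamma_1)$ be the positive solution of \eqref{fp}. Then
\[
R=c^2+O(\delta_n),\quad \|B^T\hat r\|=\nu+O(\delta_n),\quad \|\hat r\|^2=c_3^2+O(\delta_n),\quad
\|\hat\beta\|^2=c_4^2+O(\delta_n),\quad \xi=\hat\xi+O(\delta_n),
\]
where $\delta_n\to0$ and
\begin{align*}
\av{M^2}&=\frac1m\sum_{i=1}^n\frac{s_i^4}{(\lambda+\gamma s_i^2)^2},\qquad
\theta=\av{M^2}\,\frac1m\sum_{j=1}^m\frac{t_j^4}{(\mu+\gamma_1t_j^2)^2},\\
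c^2&=\frac1{1-\theta}\Bigg(\sum_{i=1}^n\frac{\lambda^2s_i^2b_i^2}{(\lambda+\gamma s_i^2)^2}
+\av{M^2}\,\frac1m\sum_{j=1}^m\frac{t_j^2\omega_j}{(\mu+\gamma_1t_j^2)^2}\Bigg),\\
\nu^2&=\frac1m\sum_{j=1}^m\frac{t_j^2(c^2t_j^2+\omega_j)}{(\mu+\gamma_1t_j^2)^2},\qquad
c_3^2=\frac1m\sum_{j=1}^m\frac{c^2t_j^2+\omega_j}{(\mu+\gamma_1t_j^2)^2},\\
c_4^2&=\sum_{i=1}^n\frac{\gamma^2s_i^4b_i^2+\nu^2s_i^2/m}{(\lambda+\gamma s_i^2)^2},\qquad
\hat\xi=\sum_{i=1}^n\frac{\lambda\gamma s_i^2b_i^2}{\lambda+\gamma s_i^2}+\frac1m\sum_{j=1}^m\frac{\omega_j}{\mu+\gamma_1t_j^2}.
\end{align*}
In particular, when these expressions converge, the five random quantities converge to the same limits in every $L^p$, and hence in expectation and in probability.
\end{theorem}

\begin{proof}
By \eqref{couple}, the vectors $A(\hat\beta-\bb)$, $B^T\hat r$, $\hat r$, $\hat\beta$ are within $O(\delta_n)$ of $u$, $v$, $r_*$, $\beta_*$. The latter are Gaussian with bounded means and covariance $\preceq CI/m$. By \eqref{cnu} and \eqref{star}, their mean squared norms are $c^2,\nu^2,c_3^2,c_4^2$; the displayed formulas are these quantities in the singular bases of $A$ and $B$. So \eqref{G1} gives the first four claims. Finally, \eqref{value}, \eqref{couple}, \eqref{G2} and \eqref{G3} give
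\[
\xi=\lambda\bb^T\beta_*+\eps^Tr_*+O(\delta_n)=\lambda\bb^T(I-\lambda P)\bb+\E\,\eps^TQ\eps+O(\delta_n)=\hat\xi+O(\delta_n).\qedhere
\]
\end{proof}

\subsection{Ridge estimator under row correlations}

For $\mu=1$ and $\lambda>0$, the limits in Theorem \ref{thm2} are those of \cite[Theorem 6]{Sto24}, term by term. The notation there corresponds to ours through
\[
\hat\gamma=\gamma,\quad \mathbf c_i=b_i,\quad \overline{\overline{\mathbf s}}_j=t_j,\quad \sigma^2\mathbf q_j=\omega_j/t_j^2,\quad \hat c_2=c,\quad \hat\nu_1=2\nu/\sqrt\alpha,
\]
together with $\alpha\bar a_{2,r}=\lim\theta$ and $\alpha\sigma^2\bar a_{3,r}=\lim\av{M^2}\,\E\|a_1\|^2$. The $(1\pm\epsilon)$ concentration statements there follow from $L^1$ convergence to a positive limit. All five limits are positive when the $s_i$ stay away from zero. The case $B=I$ is \cite[Theorem 4]{Sto24}.

That theorem also asserts that its auxiliary problem, the \emph{random dual}, has the same limiting value and the same $\nu_1$. This is not needed for the estimator, but we verify it to cover the whole statement. Write $d=\beta-\bb$. After a rescaling and a rotation of its Gaussian vectors, the random dual is $f_{rd}=\min_{\beta,\zeta}\sup_r\Psi$, where
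\[
\Psi=\lambda\|\beta\|^2+\|\zeta\|^2+2r^T\big(\eps-\zeta-\|Ad\|Bg\big)-2\|B^Tr\|\,h^TAd
\]
and $g,h$ are standard with $g,h,\eps$ independent. We may take them to be the vectors in \eqref{star}. Let $\approx$ denote a difference tending to $0$ in probability. From \eqref{G1}--\eqref{G3}, \eqref{value} and \eqref{couple},
\[
\|u\|\approx c,\quad \|v\|\approx\nu,\quad g^Tv\approx-\gamma\|u\|,\quad h^Tu\approx\gamma_1\|v\|,\quad
\lambda\|\beta_*\|^2+\|r_*\|^2\approx\lambda\bb^T\beta_*+\eps^Tr_*\approx\hat\xi .
\]

\emph{Upper bound.} Take $\beta=\beta_*+\tau A^Th$ with $\tau$ chosen so that $h^TAd=\gamma_1\|v\|$. Then $\tau\approx0$, since $\|A^Th\|^2\approx\E\mathsf s^2/\alpha>0$. Take $\zeta=\eps-\|Ad\|Bg-\gamma_1Bv$, so that $\zeta\approx r_*$ by \eqref{star2}. The terms of $\Psi$ containing $r$ add up to $2\gamma_1(r^TBv-\|B^Tr\|\|v\|)\le0$. Hence $f_{rd}\le\hat\xi+o_{\PP}(1)$.

\emph{Lower bound.} Take $r=r_*$. Use $\|u\|\|Ad\|\ge u^TAd$ and the first identity in \eqref{star2}, and complete the squares. This gives, simultaneously for all $\beta$ and $\zeta$,
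\[
\sup_r\Psi\ \ge\ \hat\xi+\lambda\|\beta-\beta_*\|^2+\|\zeta-r_*\|^2-o_{\PP}(1)(1+\|d\|).
\]

The choices $r=0$ and $(\beta,\zeta)=(\bb,\eps)$ show that a minimizer satisfies $\lambda\|\beta\|^2+\|\zeta\|^2\le f_{rd}\le\lambda+\|\eps\|^2$. The two bounds therefore give $f_{rd}\approx\hat\xi$, and $\zeta\approx r_*$ at the minimizer. The same inequality gives uniform integrability, so $\E f_{rd}-\hat\xi\to0$. Stationarity in $\zeta$ identifies the Lagrange multiplier as $r=\zeta$. Its rescaled norm is thus $2\sqrt{n/m}\,\|B^T\zeta\|\approx\hat\nu_1$.

\subsection{GLS interpolator and LS estimator}

Put $\bar\sigma^2=\frac1m\sum_j\omega_j/t_j^2=\frac1m\E\|B^{-1}e\|^2$. For GLS, \eqref{fp} becomes $\gamma_1=1/\gamma$ and $\E[\gamma\mathsf s^2/(1+\gamma\mathsf s^2)]=\alpha$. Then $\theta=\gamma^2\av{M^2}$, and
\[
c^2=\frac1{1-\theta}\Bigg(\sum_{i=1}^n\frac{s_i^2b_i^2}{(1+\gamma s_i^2)^2}+\theta\bar\sigma^2\Bigg),\qquad
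\hat\xi=\sum_{i=1}^n\frac{\gamma s_i^2b_i^2}{1+\gamma s_i^2}+\gamma\bar\sigma^2 .
\]
These are the risk and optimal value in \cite[Theorem 2]{Sto24}, where $\alpha a_2=\lim\theta$. For LS with $B=I$ we get $\gamma=1-1/\alpha$ and $\theta\to1/\alpha$. The risk is then asymptotically $\bar\sigma^2/(\alpha-1)$, as in \cite[Corollary 1]{Sto24}.

\subsection{Additional observations}

The comparisons above correct three misprints in \cite{Sto24}. First, the residual $\|y-X\hat\beta\|^2$ in its statements must be divided by $m$. Second, the first sum in the optimal value of its Theorem 4 lacks the factor $\lambda$ that appears in its Theorem 6; this also causes the extra term $\|\bb\|^2$ in the optimal value of its Corollary 1. Third, its row-correlated $\bar\sigma$ should contain $\overline{\overline\Sigma}^{\,-1}$ in place of $\overline{\overline\Sigma}$, as one sees by multiplying $X\beta=y$ by $B^{-1}$.

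The assumption of bounded norms cannot simply be replaced by bounded normalized traces. Consider LS with $A=B=I$ and noise covariance $I+\mathbf 1\mathbf 1^T$. By rotational invariance, $R$ is $\|\eps\|^2$ times an independent variable. Since $\|\eps\|^2$ converges in law to $1+\chi_1^2$, the risk does not concentrate.

\section{Conclusion}

We proved the main theorem of \cite{Sto24} by constructing a Gaussian approximate solution of the optimality conditions. One construction serves all three estimators, and row correlations require no extra work. It also gives more than the limits, since \eqref{couple} couples the estimator with an explicit Gaussian vector. Finally, it explains the factor $1/(1-\theta)$ behind the double descent peak. This factor is the geometric series $1+\theta+\theta^2+\cdots$, with one term for each round trip between feature space and sample space.

\begin{thebibliography}{99}\small

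\bibitem{AZP24} A. Atanasov, J. A. Zavatone-Veth, and C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.

\bibitem{BM12} M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inf. Theory}, 58:1997--2017, 2012.

\bibitem{BHMM19} M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias-variance trade-off. \emph{Proc. Natl. Acad. Sci. USA}, 116:15849--15854, 2019.

\bibitem{Bol14} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem{CD05} Z. Chen and J. J. Dongarra. Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 27:603--620, 2005.

\bibitem{Dic16} L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 22:1--37, 2016.

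\bibitem{DW18} E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Ann. Statist.}, 46:247--279, 2018.

\bibitem{Gor88} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.}, 1317, 1988.

\bibitem{HKLNP08} W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur. A new approach for mutual information analysis of large dimensional multi-antenna channels. \emph{IEEE Trans. Inf. Theory}, 54:3987--4004, 2008.

\bibitem{HMT11} N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53:217--288, 2011. arXiv:0909.4061.

\bibitem{HX23} Q. Han and X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.

\bibitem{HMRT22} T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50:949--986, 2022.

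\bibitem{LT26} S. Lahiry and D. Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476, 2026.

\bibitem{LW24} G. Li and Y. Wei. A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923, 2024.

\bibitem{Lu21} Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464, 2021.

\bibitem{MH24} B. Moniri and H. Hassani. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702, 2024.

\bibitem{Ree25} G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

\bibitem{Sil85} J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Ann. Probab.}, 13:1364--1368, 1985.

\bibitem{SD26} T. Stark and N. D\"ornemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

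\bibitem{Sto13} M. Stojnic. Regularly random duality. arXiv:1303.7295, 2013.

\bibitem{Sto24} M. Stojnic. Precise analysis of ridge interpolators under heavy correlations -- a Random Duality Theory view. arXiv:2406.09199, 2024.

\bibitem{TOH15} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In \emph{Conference on Learning Theory}, pages 1683--1709, 2015.

\end{thebibliography}

\end{document}
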